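# On Densest $k$-Subgraph Mining and Diagonal Underloading: A Landscape Threshold and the Complexity of Exact Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal loading with a parameter $\lambda\ge1$ gives a tight continuous relaxation of the Densest $k$-Subgraph (D$k$S) problem. Lu, Sidiropoulos and Konar showed that its landscape is benign, and that lowering $\lambda$ towards $1$ can only remove local maximizers. We ask how far $\lambda$ can be lowered before the landscape stops being benign. The answer is $\lambda_*=1-\rho^{1/2}-\rho^{-1/2}=-1.0198\ldots$, where $\rho$ is the real root of $\rho^3=\rho+1$. Above $\lambda_*$, every strict saddle can be left by changing boundedly many coordinates, with curvature bounded away from zero. For rational $\lambda<\lambda_*$, the curvature can be as small as $2^{-n^{\Omega(1)}}$. Computational complexity changes at almost the same point. For fixed rational $\lambda>-1$, a Frank–Wolfe variant finds an exact local maximizer in polynomial time. For fixed rational $\lambda<\lambda_*$, finding any exact stationary point is CLS-complete, although the graph is unweighted.

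## 1 Introduction

D$k$S asks for $k$ vertices of a graph that span as many edges as possible. One practical approach adds $\lambda I$ to the adjacency matrix and maximizes the resulting quadratic form over the convex hull of the $k$-subsets.

The closest work to ours is by Lu, Sidiropoulos and Konar [12]. They prove that this relaxation is tight for $\lambda\ge1$. For $\lambda>1$ they show that each fractional stationary point can be escaped by moving two coordinates, and that the set of local maximizers shrinks as $\lambda$ decreases. For non-integral $\lambda>1$ they give a Frank–Wolfe method that stops at an exact local maximizer after finitely many steps.

Their monotonicity theorem invites us to keep lowering $\lambda$. Tightness is then lost, but by at most $1-\lambda$ in average degree (Remark 2.1). The range $\lambda<1$ also contains the unloaded relaxation $\lambda=0$. It raises two questions:

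- **Landscape Analysis:** Down to which $\lambda$ do saddles keep short escape directions of substantial curvature?
- **Convergence Analysis:** Down to which $\lambda$ can an exact local maximizer be found efficiently, now that it may be fractional?

**Contributions:**

- **Landscape Analysis:** We locate the threshold exactly, at $\lambda_*=-1.0198\ldots$ (Theorem 3.3).
- **Convergence Analysis:** We prove exact convergence in polynomial time for every fixed rational $\lambda>-1$ (Theorem 4.1).
- **Hardness Analysis:** We prove that computing a stationary point is CLS-complete for every fixed rational $\lambda<\lambda_*$ (Theorem 5.1).

We do not determine the complexity on the interval $(\lambda_*,-1]$, whose length is less than $0.02$.

## 2 Problem Formulation and the Cost of Underloading

Let $\mathcal G$ be a simple graph with $n$ vertices and adjacency matrix $A$. The relaxation is
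$$\max\ g(x)=\tfrac12x^{\mathsf T}(A+\lambda I)x\quad\text{s.t.}\quad x\in[0,1]^n,\ \ \mathbf 1^{\mathsf T}x=k.\tag{1}$$
The parameter $\lambda$ is fixed, and all implicit constants, including exponents, may depend on it.

**Remark 2.1.** Let $\lambda\le1$. The rounding in [12, Theorem 2.3], applied with loading $1$, turns a feasible $x$ into a $k$-set with at least $g(x)-k/2$ edges. No $k$-set has more than $\max g-\lambda k/2$ edges. The relaxation therefore loses at most $(1-\lambda)k/2$ edges.

It is convenient to work in the complement graph $\bar{\mathcal G}$. Put $\kappa=1-\lambda$ and $\kappa_*=1-\lambda_*$. For a graph $H$, let $K_H$ be its adjacency matrix plus $\kappa I$. Write $K=K_{\bar{\mathcal G}}$, with principal submatrices $K_F$. On the feasible set,
$$g(x)=k^2/2-h(x),\qquad h(x)=\tfrac12x^{\mathsf T}Kx.$$
A feasible $x$ is *stationary* if there is a multiplier $\mu$ with $(Kx)_i\ge\mu$ whenever $x_i<1$, and $(Kx)_i\le\mu$ whenever $x_i>0$.

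An *escape direction* at a stationary point is a feasible direction $d$ with $\nabla g(x)^{\mathsf T}d=0$ and positive *curvature*
$$d^{\mathsf T}(A+\lambda I)d/\|d\|^2=-d^{\mathsf T}Kd/\|d\|^2.$$
A stationary point that has one is a *strict saddle*, as in [12]. A stationary point of a quadratic program that has none is a local maximizer [3].

## 3 Analyzing the Underloaded Landscape

### 3.1 Faces on Which the Objective Is Concave

**Definition 3.1.** A graph $H$ is *admissible* if $d^{\mathsf T}K_Hd\ge0$ whenever $\mathbf 1^{\mathsf T}d=0$. An *obstruction* is a non-admissible graph whose proper induced subgraphs are admissible. For each obstruction we fix a *witness*: an integer vector $d$ with $\mathbf 1^{\mathsf T}d=0$ and $d^{\mathsf T}K_Hd<0$.

Thus $g$ is concave on a face with free coordinates $F$ exactly when $\bar{\mathcal G}[F]$ is admissible.

**Lemma 3.2.** (a) For each $\kappa<\kappa_*$ there are finitely many obstructions.

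(b) For $1\le\kappa<2$ there is a constant $C_0$ such that every admissible $H$ with independence number above $C_0$ has $K_H\succeq0$.

*Proof.* See Appendix A. ∎

### 3.2 The Threshold for Escape Directions

**Theorem 3.3.** (a) For each real $\lambda>\lambda_*$ there is a constant $C$ such that, for all $\mathcal G$ and $k$, every strict saddle of (1) has an integer escape direction with $\|d\|_1\le C$ and curvature at least $1/C$.

(b) For each rational $\lambda<\lambda_*$ there are arbitrarily large instances with a strict saddle at which every escape direction has curvature at most $2^{-n^{\Omega(1)}}$.

*Proof.* See Appendix B for (a) and Appendix E for (b). ∎

For $\lambda>1$ the witnesses are the directions $e_i-e_j$ of [12]. Part (a) also gives a polynomial-time test of local maximality for every rational $\lambda>\lambda_*$. Our proof does not give an explicit value of $C$.

## 4 Face-Settling Frank–Wolfe: Algorithm and Convergence Analysis

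### 4.1 Algorithm Description

A feasible point is an *anchor* if it is the unique minimizer of $h$ on the affine hull of the smallest face containing it. In particular, integral points are anchors.

The active-set routine **Settle** repeats the following until $x$ is an anchor. Here $F$ is the set of fractional coordinates of $x$.

- If $\bar{\mathcal G}[F]$ contains an obstruction, let $d$ be its witness. Failing that, look for a nonzero $d$ supported in $F$ with $\mathbf 1^{\mathsf T}d=d^{\mathsf T}Kd=0$.
- If $d$ was found, orient it so that $(Kx)^{\mathsf T}d\le0$, and follow it to the boundary of the face.
- Otherwise move towards the minimizer of $h$ on the affine hull, stopping there or at the boundary.

Settle makes at most $n+1$ moves and never increases $h$.

> **Algorithm 1.** Start from a feasible rational $x$, and let $L=n+|\lambda|$.
> 1. Set $x\leftarrow\mathrm{Settle}(x)$.
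> 2. Let $s$ indicate $k$ largest entries of $v=\nabla g(x)$, and let $d=s-x$.
> 3. If $v^{\mathsf T}d>0$, set $x\leftarrow x+\min\{1,\,v^{\mathsf T}d/(L\|d\|^2)\}\,d$ and go to 1.
> 4. If some witness or its negative is an escape direction, follow it as far as is feasible and go to 1.
> 5. Return $x$.

### 4.2 Global Convergence Analysis

**Theorem 4.1.** For each fixed rational $\lambda>-1$, Algorithm 1 returns an exact local maximizer of (1) in polynomial time.

*Proof.* See Appendix C. ∎

The difficulty is that anchors can have superpolynomial denominators, so we cannot simply count objective values. We show that whenever the iterate barely moves, a second bounded quantity decreases by an inverse polynomial.

## 5 Hardness Analysis

The class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ captures the high-precision computation of stationary points of general smooth functions [6].

**Theorem 5.1.** For each fixed rational $\lambda<\lambda_*$, computing an exact stationary point of (1) from $(\mathcal G,k)$ is CLS-complete.

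*Proof.* See Appendix E. ∎

The proof embeds an arbitrary quadratic form in an unweighted graph, at an exponentially small scale. In the next lemma, $\tilde O$ hides factors polynomial in $m$.

**Lemma 5.2.** Fix a rational $\kappa>\kappa_*$. Let $M\in[1,2]^{r\times r}$ be symmetric and rational. Let $m$ be sufficiently large and at least the encoding length of $M$, and put $\zeta=2^{-m}$. In time $m^{O(1)}$ one can build:

- a graph $H$ with vertex partition $T\cup Y$, where $T$ consists of $r$ *terminals*;
- a nonempty set $Y_1\subseteq Y$ and a number $b>0$;
- a vector $c\in(\kappa/2+\mathbb Z)^{V(H)}$ with entries $\tilde O(1)$.

With $Q=K_H$ and $\psi(x)=\frac12x^{\mathsf T}Qx-c^{\mathsf T}x$, these have the following properties.

1. $Q_{YY}\succeq\Omega(1)I$. Put $E=-Q_{YY}^{-1}Q_{YT}$, and let $x^0$ minimize $\psi$ on $[0,1]^{V(H)}$ subject to $x_T=0$.
2. $S:=Q_{TT}+Q_{TY}E=\gamma\zeta M+\tilde O(\zeta^2)$, where $\gamma>0$ and $\gamma^{\pm1}=\tilde O(1)$.
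3. $\mathbf 1+E^{\mathsf T}\mathbf 1=\sigma\mathbf 1+\tilde O(\zeta)$ for some scalar $\sigma$.
4. $\nabla_T\psi(x^0)=-b\mathbf 1+\tilde O(b\zeta)$.
5. The coordinates of $x^0$ in $Y_1$ lie in $[b/\zeta^2,\,1-b/\zeta^2]$. The rows of $E$ outside $Y_1$ are $\tilde O(\zeta)$.
6. If $r=2$ and $M_{11}=M_{22}$, an involutive automorphism of $H$ swaps the terminals and preserves $c$ and $Y_1$.

*Proof.* See Appendix D. ∎

**Remark 5.3.** The least eigenvalues of these graphs tend to $-\kappa$. Least eigenvalues of graphs have no limit point in $(-\kappa_*,-2)$ [11], so hardness for $\lambda_*<\lambda<-1$ would require a different mechanism.

## 6 Related Work

**Quadratic Programming:** Finding a local minimizer over a general polytope is NP-hard [1]. Finding a stationary point is CLS-complete over a box [7] and over a simplex [8]. Deligkas, Fasoulakis and Ioannidis [4] recently extended hardness to unary coefficients, using auxiliary variables to produce exponentially small weights. Our long paths serve the same purpose. Theorem 5.1, however, permits no choice of weights: off-diagonal entries are $0$ or $1$, the diagonal is one prescribed constant, and there is no linear term. A different boundary, between one and two negative eigenvalues, appears in [2]. Theorem 4.1 places no restriction on inertia.

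**Spectral Graph Theory:** Jiang and Polyanskii [11] proved that the graphs with $K_H\succeq0$ have finitely many minimal forbidden induced subgraphs if and only if $\kappa<\kappa_*$. We use this theorem, and Lemma 3.2(a) extends its positive half to sum-zero vectors. The near-clique method of Appendix A goes back to Hoffman [10], and the use of Dickson's lemma follows [11]. Greedy tuning of eigenvalues with caterpillars is due to Shearer [13], and [11] uses a line-graph version. Our reduction additionally needs exponential accuracy, interactions between gadgets, and control of every stationary point.

## 7 Conclusion

The benign geometry of diagonal loading survives well beyond tightness. Short, uniformly curved escape directions persist down to $\lambda_*=-1.0198\ldots$, and exact local maximizers can be computed efficiently for $\lambda>-1$. Below $\lambda_*$, exact stationarity on unweighted graphs is as hard as for general quadratic programs. The complexity for $\lambda_*<\lambda\le-1$ remains open.

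## References

[1] A. A. Ahmadi, J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.*, 2022.

[2] *The computational landscape of constrained cubic regularization and quadratic programming.* arXiv:2612.28880.

[3] L. Contesse. Une caractérisation complète des minima locaux en programmation quadratique. *Numer. Math.*, 1980.

[4] A. Deligkas, M. Fasoulakis, S. D. Ioannidis. The complexity of KKT points of quadratic programs with polynomially-bounded coefficients. arXiv:2611.03945.

[5] S. Demko, W. F. Moss, P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.

[6] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM*, 2022.

[7] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.

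[8] A. Ghosh, A. Hollender. The complexity of symmetric bimatrix games with common payoffs. arXiv:2410.08031.

[9] G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.*, 1952.

[10] A. J. Hoffman. On spectrally bounded graphs. In *A Survey of Combinatorial Theory*, 1973.

[11] Z. Jiang, A. Polyanskii. Forbidden induced subgraphs for graphs and signed graphs with eigenvalues bounded from below. arXiv:2111.10366.

[12] Q. Lu, N. D. Sidiropoulos, A. Konar. On densest $k$-subgraph mining and diagonal loading: optimization landscape and finite-step exact convergence analysis. arXiv:2410.07388.

[13] J. B. Shearer. On the distribution of the maximum eigenvalue of graphs. *Linear Algebra Appl.*, 1989.

## A Proof of Lemma 3.2

For $\kappa<1$ every obstruction has two vertices, so assume $\kappa\ge1$. The *value* of a vector $d$ is $d^{\mathsf T}K_Hd$.

### A.1 Supporting Lemma

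**Lemma A.1.** Fix $1\le\kappa<3$ and an integer $s_0$. Let $H$ be admissible, and suppose that either

- (i) $\kappa<2$ and $H$ is connected, or
- (ii) $H$ has independence number below $s_0$.

Then there are a set $X$ of $O(1)$ vertices and $O(1)$ disjoint sets $U_i$ with the following property. Deleting $X$ and complementing the edges inside each $U_i$ leaves a graph $H'$ whose components, called *pieces*, have $O(1)$ vertices.

*Proof.* For a large constant $s$, the graph $H$ has no induced star $K_{1,s}$ and no induced path on $s$ vertices. This is clear in (ii). In (i), the vector $(1,-1/s,\dots,-1/s)$ on a star has value $\kappa-2+\kappa/s$, and a long path has two eigenvalues below $-\kappa$.

Also, no vertex has both $s$ neighbors and $s$ non-neighbors in a clique. Weights $1$, $-2/s$ and $1/s$ on these three groups would give value $\kappa-3+O(1/s)<0$.

*Near-cliques.* Let $N$ be a much larger constant. For a clique $Z$ of size $N$, let $Z^+\supseteq Z$ be the set of vertices with at least $s$ neighbors in $Z$. Each of them misses fewer than $s$ vertices of $Z$. We claim:

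(∗) A vertex $v\in Z^+$ has $O(1)$ non-neighbors in $Z^+$. A vertex $v\notin Z^+$ has $O(1)$ neighbors in $Z^+$.

Otherwise Ramsey's theorem gives an $s$-set $Z'$ of offending vertices outside $Z$ that is independent or a clique. All but $s^2$ vertices of $Z$ are adjacent to all of $Z'$. If $Z'$ is independent, we obtain a star. If it is a clique, we obtain a clique in which $v$ has $s$ neighbors and $s$ non-neighbors. This proves (∗).

Choose $N$-cliques $Z_1,\dots,Z_t$ for as long as possible, each disjoint from all earlier sets $Z_j^+$. The vectors $u_i=\mathbf 1_{Z_i}/N$ satisfy
$$u_i^{\mathsf T}K_Hu_j=\delta_{ij}+O(s/N),\qquad e_v^{\mathsf T}K_Hu_i=\mathbf 1[v\in Z_i^+]+O(s/N).$$

*The number $t$ is bounded.* In (ii), random representatives of $s_0$ of the cliques would be independent with positive probability, so $t<s_0$.

In (i), fix an integer $t_1>1/(2-\kappa)$. No vertex $v$ lies in $t_1$ of the sets $Z_i^+$, since $e_v$ minus the average of their $u_i$ would have value $\kappa-2+1/t_1+O(s/N)<0$. Suppose $t\ge(s+1)t_1$. Let $v_1,\dots,v_\ell$ be a shortest path from $Z_1^+$ to $Z_2^+$, so that $1\le\ell<s$. The vector
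$$d=u_1+\sum_{j=1}^{\ell}(-1)^je_{v_j}+(-1)^{\ell+1}u_2$$
has sum $0$ or $1$, and value $(\kappa-2)\ell+o(1)$ as $N\to\infty$. At least $t_1$ of the sets $Z_i^+$ miss the path. Subtract $\mathbf 1^{\mathsf T}d$ times the average of $t_1$ corresponding vectors $u_i$. The result has sum zero and value at most $\kappa-2+1/t_1+o(1)<0$, a contradiction.

*The pieces.* For $j<i$, applying (∗) twice to a vertex of $Z_i$ gives $|Z_i^+\cap Z_j^+|=O(1)$. The set $V_0$ of vertices in no $Z_i^+$ contains no $N$-clique. By Ramsey's theorem, every vertex has $O(1)$ neighbors in $V_0$, and in (ii) we have $|V_0|=O(1)$.

Let $X$ be the union of the pairwise intersections, together with $V_0$ in (ii). Put $U_i=Z_i^+\setminus X$. By (∗), $H'$ has bounded degree.

On an induced path of $H'$, the matrix $K_H-\sum_i\mathbf 1_{U_i}\mathbf 1_{U_i}^{\mathsf T}$ is tridiagonal with off-diagonal entries $\pm1$. Its diagonal is at most $\kappa<2$ in (i), and equals $\kappa-1<2$ in (ii). Its number of negative eigenvalues therefore tends to infinity with the length of the path. Admissibility allows at most $t+1$. So the components of $H'$ have bounded diameter and bounded degree. ∎

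Order $X$. Label each vertex outside $X$ by its neighbors in $X$ and by the set $U_i$, if any, containing it. The *type* of a piece is its labelled isomorphism class. There are finitely many types, and $H$ is determined by $H[X]$ and the number of pieces of each type.

### A.2 Proof of Lemma 3.2

By [11], for $\kappa<\kappa_*$, every graph with $K_H\not\succeq0$ supports a vector $d$ of negative value taken from a fixed finite list. Suppose that every vertex has fewer than $j$ neighbors in an independent set $I$. Then
$$d-(\mathbf 1^{\mathsf T}d)\mathbf 1_I/|I|\quad\text{has sum zero and value}\quad d^{\mathsf T}K_Hd+O(j/|I|).\tag{2}$$
This value is negative when $|I|/j$ is large. For $\kappa<2$, admissible graphs have no induced $K_{1,s}$, so (b) follows.

For (a), consider the graphs of Lemma A.1 with 2-colored vertices, and include the colors in the labels. Dickson's lemma says that every infinite sequence in $\mathbb N^q$ has an increasing pair. Applied to the type counts, it shows that these colored graphs are well-quasi-ordered by induced containment. For $\kappa<2$, Higman's lemma [9], applied to lists of components, extends this to all admissible colored graphs.

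Encode an obstruction by deleting one vertex and coloring the others by their adjacency to it. Distinct obstructions give incomparable colored graphs. This proves (a) for $\kappa<2$. For $2\le\kappa<\kappa_*$, it shows that only finitely many obstructions have independence number below any fixed $s_0$.

Now let $2\le\kappa<\kappa_*$, and choose constants $s\ll s_1\ll s_0\ll C_1$. Suppose an obstruction $H$ has more than $C_1$ vertices and an independent $s_0$-set. Its induced subgraphs on at most $C_1$ vertices are admissible. Since $K_H\not\succeq0$, (2) forces an induced star with some center $v$ and a set $I$ of $s_1$ leaves. Two configurations cannot occur in $H$:

- Two vertices with $s$ independent common neighbors. The vector $(\frac12,\frac12,-\frac1s,\dots,-\frac1s)$ would have value at most $(\kappa-3)/2+O(1/s)$.
- An induced $K_{1,s}$ plus an isolated vertex. The vector $(1,-\frac3{2s},\dots,-\frac3{2s},\frac12)$ would have value $5\kappa/4-3+O(1/s)$.

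Hence each $w\ne v$ has fewer than $s$ neighbors in $I$, and is therefore adjacent to $v$. By (2), $K_{H-v}\succeq0$. A sum-zero vector $(d_v,d')$ then has value
$$d'^{\mathsf T}K_{H-v}d'+(\kappa-2)d_v^2\ge0.$$
So $H$ is admissible, a contradiction. ∎

## B Proof of Theorem 3.3(a)

Let $x$ be stationary with multiplier $\mu$. The feasible directions of zero slope are the sum-zero vectors supported on $\{i:(Kx)_i=\mu\}$ that have the correct signs at integral coordinates.

Choose an escape direction $d$ with minimal support $U$. Let $w$ be any sum-zero vector supported in $U$ with $w^{\mathsf T}Kw<0$, and choose its sign so that $w^{\mathsf T}Kd\le0$. The form is then negative on the whole segment from $d$ to $w$.

If a coordinate in $U$ vanished on that segment, the first such point would be an escape direction with smaller support. So $w$ has support $U$ and the same signs as $d$.

It follows that $\bar{\mathcal G}[U]$ is an obstruction, and that its witness is an escape direction up to sign. By Lemma 3.2(a), there are finitely many witnesses. ∎

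## C Proof of Theorem 4.1

Call a rational number *short* if its numerator and denominator are $n^{O(1)}$.

### C.1 Supporting Lemma

**Lemma C.1.** Let $\kappa\in(1,2)$ be rational, and let $H$ be connected and admissible, with at most $n$ vertices. Then $K_H$ is invertible. The entries of $K_H^{-1}$ are short and have a common denominator $n^{O(1)}$.

*Proof.* The number $-\kappa$ is not an algebraic integer, so it is not an eigenvalue of $H$.

Permuting pieces of equal type gives automorphisms of $H$. This group has $O(1)$ orbits on vertices, and so does the stabilizer of any vertex $v$. The column $K_H^{-1}e_v$ is constant on the orbits of the stabilizer. It therefore solves a nonsingular system of size $O(1)$, whose entries are integers of size $O(n)$ after clearing the denominator of $\kappa$. Apply Cramer's rule to one $v$ from each orbit. ∎

### C.2 Proof of Theorem 4.1

By Appendix B, the output is a local maximizer. A *round* leads from one anchor to the next, and strictly lowers $h$.

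*Cost of a round.* Anchors have polynomial encoding length, and so do the points produced in lines 3 and 4. Suppose a move of Settle from $y$ stops when coordinate $i$ reaches $\beta\in\{0,1\}$. It ends at
$$y+\frac{\beta-y_i}{d_i}\,d\qquad\text{or}\qquad\frac{(z_i-\beta)y-(y_i-\beta)z}{z_i-y_i},$$
where $z$ is the minimizer on the affine hull. Either way, the common denominator grows by a factor of at most $2^{n^{O(1)}}$. So each round takes polynomial time.

*The case $\kappa\le1$.* The fractional set $F$ of an anchor is independent in $\bar{\mathcal G}$, and is empty if $\kappa\le0$. On $F$, the numbers $\kappa x_i$ differ by integers and $\sum_Fx_i$ is an integer. So the coordinates have a common denominator $O(n)$, and $h(x)$ is short. There are only polynomially many short rationals, hence polynomially many rounds.

Now let $1<\kappa<2$. An anchor with $F\ne\emptyset$ satisfies $K_Fx_F=\mu\mathbf 1-\beta$ for some scalar $\mu$ and an integer vector $\beta$ with entries in $[0,n]$. Thus
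$$x=a+\mu\alpha,\qquad\alpha_F=K_F^{-1}\mathbf 1,\qquad\alpha=0\text{ off }F.$$
By Lemma C.1, applied to each component, every entry of $a$ and $\alpha$ is short. Put $W=\mathbf 1^{\mathsf T}\alpha=\alpha^{\mathsf T}K\alpha$. Since $K_F$ is positive definite on sum-zero vectors, $W\ne0$.

*Simple anchors.* Call an anchor *simple* if $\bar{\mathcal G}[F]$ has independence number at most $C_0$, including the case $F=\emptyset$. There are then $O(1)$ components, so the equation $\mathbf 1^{\mathsf T}x=k$ shows that $x$ has a common denominator $n^{O(1)}$. Hence $h(x)$ is short, and only polynomially many rounds start or end at a simple anchor.

*Sufficient decrease.* Consider a round from $x$ to $x'$, neither of them simple. Primes refer to $x'$. By Lemma 3.2(b), $K_F\succ0$, so
$$W=\max_y\,(2\cdot\mathbf 1^{\mathsf T}y-y^{\mathsf T}K_Fy)\ge1/\kappa,$$
and the same holds for $W'$.

Every fractional set met by Settle contains $F'$. It is therefore either non-admissible or has a positive definite matrix. In the second case the least eigenvalue is at least $n^{-O(1)}$, by Lemma C.1. So each move $\Delta$ of Settle lowers $h$ by at least $n^{-O(1)}\|\Delta\|^2$. The same is true in line 4, and line 3 lowers $h$ by at least $L\|\Delta\|^2/2$. Summing gives
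$$h(x)-h(x')\ge n^{-O(1)}\|x-x'\|^2.\tag{3}$$
Let $c_1$ be a large constant. Since $0\le h\le n^2$, only polynomially many of these rounds have $\|x-x'\|\ge n^{-c_1}$.

*The remaining rounds.* Write $\approx$ for equality up to $n^{O(1)-c_1}$. For $c_1$ large, short rationals related by $\approx$ are equal.

Distinct anchors this close have $F\ne F'$. Take $i\in F\setminus F'$; the other case is symmetric. We have $a_i+\mu\alpha_i\approx x'_i\in\{0,1\}$ without equality, so $\alpha_i\ne0$. Hence $\mu\approx\mu_0:=(x_i'-a_i)/\alpha_i$, which is short.

The vector $z=a+\mu_0\alpha$ has short entries, $z\approx x\approx x'$, and $z_i=x_i'\ne x_i$. Therefore
$$\eta:=k-\mathbf 1^{\mathsf T}z=(\mu-\mu_0)W\ne0,\qquad\eta\approx0.$$
If $F\cap F'$ were empty, $z$ would be integral and $\eta$ would be an integer, which is impossible. A coordinate $j\in F\cap F'$ gives $\mu'=(Kx')_j\approx(Kx)_j=\mu$. So $a'+\mu_0\alpha'\approx z$, and these two vectors are equal.

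Consequently $x=z+\eta\alpha/W$, $x'=z+\eta\alpha'/W'$, and $Kz$ equals $\mu_0$ on $F\cup F'$. Expanding $h$ at $z$ gives
$$h(x)-h(x')=\frac{\eta^2}2\Big(\frac1W-\frac1{W'}\Big).$$
Also $\|x-x'\|\ge|\eta\alpha_i|/W\ge n^{-O(1)}|\eta|$. By (3), $1/W$ drops by at least $n^{-O(1)}$.

Since $1/W\in(0,\kappa]$, only polynomially many such rounds can occur consecutively. All other rounds have already been counted. ∎

## D Proof of Lemma 5.2

### D.1 Reducing the Diagonal

Let $a\ge0$ be the largest integer with $\hat\kappa:=\kappa-a/\kappa>\kappa_*$. Then $\hat\kappa\le\kappa_*+1/\kappa\le\kappa_*+1/\hat\kappa$, so $\varepsilon:=\hat\kappa-2\in(0,0.44)$.

If $\hat\kappa\le2.4$, put $a_T=a$. Otherwise $1/\kappa>0.38$, which forces $a=0$, and we put $a_T=1$. Let $\kappa_T=\kappa-a_T/\kappa$.

The graph $H$ consists of the line graph of a graph $\Gamma$, the terminals, and pendant *leaves*. Each line-graph vertex has $a$ leaves and each terminal has $a_T$. Eliminating the leaves by a Schur complement changes the two diagonal values to $\hat\kappa$ and $\kappa_T$.

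We call the vertices of $\Gamma$ *nodes*. On the line graph, the reduced form is
$$\varepsilon\sum_ey_e^2+\sum_v\pi_v^2,\qquad\pi_v=\sum_{e\ni v}y_e.\tag{4}$$
Since $a$ is constant, this gives property 1.

### D.2 A Gadget with Zero Curvature

*Loads.* Suppose a finite tree hangs from a node $v$, and the other edges at $v$ have values summing to $\xi$. Minimizing (4) over the tree replaces its terms, including $\pi_v^2$, by $\xi^2/(1+w)$. We call $w$ the *load* of the tree.

Loads add over branches. A branch formed by one edge leading to a tree of load $w$ has load
$$f(w)=\frac{1+w}{1+\varepsilon+\varepsilon w}.$$
Both facts follow by induction from
$$\min_y\Big[\big(\xi+\textstyle\sum_j y_j\big)^2+\sum_j y_j^2/f_j\Big]=\dfrac{\xi^2}{1+\sum_j f_j},\quad\text{attained at }y_j=-\dfrac{f_j\,\xi}{1+\sum_i f_i}.\tag{5}$$

The map $f$ increases to $1/\varepsilon$ and has $f'\le(1+\varepsilon)^{-2}$. Its fixed point is $u=\theta/(1-\theta)$, where $\theta+1/\theta=\hat\kappa$ and $\theta<1$. Since $u+u^2=1/\varepsilon>2$, we have $f(0)<1<u$ and $2u<1/\varepsilon$.

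*Tails.* For $w\ge u$, define an infinite *tail of load $w$* recursively. Give its root $j\ge0$ pendant edges, where $w-jf(0)\in[u,u+f(0))$. Then add one *spine* edge leading to a tail of load $f^{-1}(w-jf(0))$.

All later loads are bounded by a constant. Cutting the tail after $D$ spine edges gives a tree of load $w+O((1+\varepsilon)^{-2D})$. A tail of load $u$ is a plain *ray*. All these computations are exact in the field $\mathbb Q(u)$.

*The head.* The terminal is adjacent to one line-graph vertex $e_0=\{v_-,v_+\}$. If the loads at its ends are $w_\pm$, the Schur complement at the terminal vanishes exactly when
$$\frac1{1+w_-}+\frac1{1+w_+}=\frac1{\kappa_T}-\varepsilon.\tag{6}$$

If $\hat\kappa>2.06$, then $\varepsilon<1/\kappa_T<\sqrt{\hat\kappa^2-4}=\varepsilon+2/(1+u)$. By monotonicity, it suffices to check this at the endpoints of $[2.06,2.4]$ and $[2.4,2.44]$. So (6) has a solution $w_-=w_+>u$, and we hang a tail of load $w_-$ at $v_-$.

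If $\hat\kappa\le2.06$, hang a two-edge path at $v_-$. Then (6) becomes
$$\frac1{1+w_+}=\frac1{\hat\kappa}+\frac{\hat\kappa}{\hat\kappa^2-1}+1-\hat\kappa,$$
and the right side is positive. We have $w_+>u$ exactly when $1/\hat\kappa+\hat\kappa/(\hat\kappa^2-1)<1/\theta$. With $t=\theta^{-2}$, this simplifies to $t^3>t+1$, that is, $\hat\kappa>\kappa_*$.

*The stem and hub.* From $v_+$, lay a path whose nodes require loads $w_+,f^{-1}(w_+),\dots$. Stop at the first node $o$ whose required load $w_o$ exceeds $2u$. This takes $O(1)$ steps.

From $o$, lay a path of constant length, the *stem*, ending at a *hub*. Fix an integer $q>1/\varepsilon$, and attach a ray to each of the last $q+1$ nodes of the stem, including the hub. Give the hub $R$ further edges, the *ports*, each counted as a branch of load $u$.

Since $f$ is a bounded contraction, a long enough ray-free initial part makes the load of the stem less than $w_o-u$, for every $R$. A tail at $o$ supplies the rest of $w_o$. Finally, cut all tails and rays at a depth $D$ chosen below.

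### D.3 Links Between Gadgets

Take $r$ identical gadgets. A *link* joins the free ends of two ports by a path with an even number $\ell$ of edges. Let $P_\ell$ be the $\ell\times\ell$ tridiagonal matrix with diagonal $\hat\kappa$ and off-diagonal entries $1$. Solving its recurrence gives
$$-(P_\ell^{-1})_{1\ell}=t_\ell:=\frac{\theta^\ell(1-\theta^2)}{1-\theta^{2\ell+2}},\qquad(P_\ell^{-1})_{11}=\theta+O(t_\ell^2),\qquad(P_\ell^{-1}\mathbf 1)_1=\frac\theta{1+\theta}+O(t_\ell).\tag{7}$$

For $i<j$, start from the target $\zeta M_{ij}$. For $i=j$, start from $\zeta M_{ii}/2$. Repeatedly subtract the largest $t_\ell$ that is at most half the remainder, and add that link between hubs $i$ and $j$.

Each step multiplies the remainder by a factor in $[\frac12,1-\Omega(1)]$. After a common number $N_0=O(m)$ of steps, all remainders are below $\zeta^2$. All links have $\ell=O(m)$ and $t_\ell\le\zeta$. Every hub uses $R=(r+1)N_0$ ports.

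Eliminate the leaves and the interiors of the links. By (7), what remains is a block-diagonal matrix with $r$ equal blocks $Q_0$, plus a perturbation of norm $O(\zeta)$. The perturbation has entries $t_\ell$ between linked ports and $O(\zeta^2)$ on their diagonal. In $Q_0$, the diagonal of each port is lowered by $\theta$, which is exactly a branch of load $u$.

Let $d$ minimize $d^{\mathsf T}Q_0d$ subject to having terminal entry $1$. By (6), the minimum is $O((1+\varepsilon)^{-2D})$, which will be $O(\zeta^2)$. By (5), $d$ has the same entry on all ports, of magnitude $\Theta(1/R)$. Let $\gamma$ be the square of this entry.

The non-terminal block of $Q_0$ is at least $\varepsilon I$. The perturbation therefore changes each minimizing vector by $O(\zeta)$, and changes the Schur complement by its first-order term plus $O(\zeta^2)$. That term is $\gamma\zeta M+\tilde O(\zeta^2)$, which proves property 2.

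By the last formula in (7), the elimination turns the linear form $\mathbf 1^{\mathsf T}x$ into $r$ equal blocks, up to errors $O(\zeta)$ at the ports. Evaluating it on the minimizing vectors proves property 3.

### D.4 A Fractional Base Point

We construct $x^*\in[0,1]^{V(H)}$, equal on all gadgets, with $x_T^*=0$ and
$$(Qx^*)_v\equiv\kappa/2\ \ (v\in Y),\qquad(Qx^*)_v+b\equiv\kappa/2\ \ (v\in T)\pmod1.$$
The last spine edge of each tail or ray is exempt.

Choose $\nu\in\{\kappa/2,\kappa/2+1\}\subset(1,\kappa)$. A leaf whose neighbor has value $y$ receives $(\nu-y)/\kappa$, which is bounded away from $0$ and $1$. Put $\omega=\kappa/2-a\nu/\kappa$ and $\omega_T=\kappa/2-a_T\nu/\kappa$. The remaining conditions are
$$\varepsilon y_e+\pi_v+\pi_{v'}\equiv\omega\quad(e=\{v,v'\}),\qquad y_{e_0}\equiv\omega_T-b.\tag{8}$$

We first solve these for $b=0$, using a valuation to keep all values non-integral. Let $p$ be a prime dividing the denominator of $\varepsilon$, so that the $p$-adic absolute value satisfies $|\varepsilon|_p>1$. The two possible values of $\omega$ sum to $\hat\kappa-a$, so we can choose $\nu$ with $|\omega|_p>1$. If $a_T\ne a$, take $\nu=\kappa/2$. In both cases $|\omega_T|_p=|\omega|_p>1$, so $y_{e_0}$ can be taken in $(0,1)$.

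*Propagation.* We work outward from $e_0$. Call a node $v$, entered by an edge $e$, *good* if $\pi_v$ is prescribed modulo $1$ and $|\pi_v|_p>\max(|y_e|_p,|\omega|_p)$. At a good node, assign values as follows.

- Each pendant edge must satisfy $(1+\varepsilon)y\equiv\omega-\pi_v$. This has a solution in $(0,1)$, and $|y|_p<|\pi_v|_p$.
- If one other edge leaves $v$, then $\pi_v$ determines its value modulo $1$. Its norm is $|\pi_v|_p$.
- If two other edges leave $v$, give the stem edge any value in $(0,1)$ of norm above $|\pi_v|_p$. The spine edge is then determined modulo $1$ and has the same norm.

Each outgoing non-pendant edge has norm at least $|\pi_v|_p$ and at least $|\omega|_p$. Its value is therefore non-integral, and by (8) its far end is good.

*The start.* If a tail hangs at $v_-$, prescribe $\pi_{v_-}$ with norm above $|\varepsilon\omega|_p$. Both $v_-$ and $v_+$ are then good.

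Otherwise the two-edge path requires $\hat\kappa y'+y''\equiv\omega$ and $y'+\hat\kappa y''\equiv\omega-y_{e_0}$. Choose representatives of the right sides within $\frac12$ of $(\hat\kappa+1)/2$. Then $y'$ and $y''$ are within $1/(2\hat\kappa-2)<\frac12$ of $\frac12$, and have norms below $|\omega|_p$. So $|\pi_{v_+}|_p=|\varepsilon\omega|_p$, and $v_+$ is good.

*The hub.* Give all ports and link edges one value $y_L\in(0,1)$ with $(\varepsilon+4)y_L\equiv\omega$. Then $|y_L|_p<|\omega|_p$, and their conditions hold provided that $\pi_{\rm hub}\equiv2y_L$.

Let $y_1,\dots,y_q$ be the values of the last $q$ stem edges. By (8), this requirement prescribes $\varepsilon\sum_j(-1)^jy_j$ modulo $1$. Since $\varepsilon q>1$, it has a solution in $(0,1)^q$. Perturb $y_1,\dots,y_{q-1}$ in turn to nearby rationals of the required norms, and solve for $y_q$.

If $v$ is the node before the hub, then $|y_q|_p=|\pi_v/\varepsilon|_p=|y_{q-1}|_p>|\omega|_p$. The first edges of the rays at $v$ and at the hub thus have norms $|\pi_v|_p$ and $|y_q|_p$. Their far ends are good, and propagation continues.

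### D.5 Choice of $Y_1$, $b$ and $D$

The spectrum of $Q_{YY}$ lies in $[c_0,\Lambda]$, where $c_0=\Omega(1)$ and $\Lambda=O(R)$ do not depend on $D$. Put $\chi=1-c_0/\Lambda$. By the Neumann series, entries of $Q_{YY}^{-1}$ between vertices at distance $j$ are $O(\chi^j)$, as in [5].

Choose $D_1=m^{O(1)}$ with $\chi^{D_1}\le\zeta$ and $(1+\varepsilon)^{-D_1}\le\zeta$. Obtain $Y_1$ from $Y$ by removing everything beyond the $D_1$-th spine edge of each tail or ray. The rows of $E$ outside $Y_1$ are then $\tilde O(\zeta)$.

For $b=0$, the values on $Y_1$ are fractional and have polynomial encoding length. Their distance from $\{0,1\}$ is therefore at least $2^{-m^{O(1)}}$.

Now vary $b$, keeping the free choices and the integer offsets in the congruences that determined these values. The values become affine functions of $b$, with slopes at most $2^{m^{O(1)}}$. Choose $b=2^{-m^{O(1)}}$ so small that they remain in $[2b/\zeta^2,\,1-2b/\zeta^2]$. Continue the tails to depth $D$ by (8), now allowing any values in $[0,1]$. This defines $x^*$.

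Set $c_v=(Qx^*)_v+b$ on $T$, $c_v=\kappa/2$ on the exempt edges, and $c_v=(Qx^*)_v$ elsewhere.

Run projected gradient descent for $\psi$ on the $Y$-coordinates, from $x^*$, with step $1/\Lambda$. It contracts towards $x^0$ by the factor $\chi$. Changes start at the exempt edges and spread by distance one per iteration. Hence
$$|x_v^0-x_v^*|\le\sqrt{|Y|}\,\chi^{D-D_1}\qquad(v\in Y_1).$$
Some $D=m^{O(1)}$ makes this at most $b\zeta$, which proves properties 4 and 5. For property 6, swap the two gadgets and reverse the links between them. ∎

## E Proofs of Theorem 5.1 and Theorem 3.3(b)

### E.1 Proof of Theorem 5.1

Membership in CLS holds for quadratic programs over polytopes [6, 7].

For hardness we use [8, Theorem 3]. Given a symmetric rational $M$ and $\epsilon>0$ in binary, it is CLS-hard to find $\bar z$ in the simplex and a scalar $u_0$ such that $(M\bar z)_i\ge u_0-\epsilon$ for all $i$, and $(M\bar z)_i\le u_0+\epsilon$ whenever $\bar z_i>0$.

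After scaling $M$ and adding a constant to its entries, we may assume $M\in[1,2]^{r\times r}$. Apply Lemma 5.2, with $m$ a large enough polynomial in the input length.

*The instance.* Let $N=|V(H)|$, and take two copies of $H$. At each vertex $v$, attach pendant vertices called *pins*:

- $\mu_0-c_v$ pins in the first copy;
- $\mu_0+c_v-\kappa-\deg_Hv$ pins in the second copy.

Here $\mu_0\in\kappa/2+\mathbb Z$ is of polynomial size and makes all these integers exceed $N+\kappa+1$. This graph is $\bar{\mathcal G}$, and $k$ is $N$ plus the number of pins.

Take any stationary point, with multiplier $\mu$. Some non-pin has a positive value. If $\mu\le\kappa+1$, its pins carry total mass at most $\kappa+1$. The $2N$ non-pins would then carry mass above $2N$, which is impossible. So $\mu>\kappa+1$. The gradient of $h$ at a pin is at most $\kappa+1$, so every pin equals $1$.

Write the values on the two copies as $x$ and $\mathbf 1-x'$, and put $\delta=\mu-\mu_0$. The gradients of $h$ on the copies are $\mu_0\mathbf 1+\nabla\psi(x)$ and $\mu_0\mathbf 1-\nabla\psi(x')$. Thus:

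- $\mathbf 1^{\mathsf T}x=\mathbf 1^{\mathsf T}x'$;
- $x$ is stationary for minimizing $\psi(y)-\delta\mathbf 1^{\mathsf T}y$ over the box;
- $x'$ is stationary for minimizing $\psi(y)+\delta\mathbf 1^{\mathsf T}y$ over the box.

*Both points are close to $x^0$.* Put $\Delta=x-x^0$, $z=x_T$ and $e=\Delta_Y-Ez$, with primed versions for $x'$. Test both stationarity conditions at $x^0$ and add them. The terms in $\delta$ cancel, leaving
$$\nabla\psi(x)^{\mathsf T}\Delta+\nabla\psi(x')^{\mathsf T}\Delta'\le0.$$
We have $\Delta^{\mathsf T}Q\Delta=z^{\mathsf T}Sz+e^{\mathsf T}Q_{YY}e$ and $\nabla_Y\psi(x^0)^{\mathsf T}\Delta_Y\ge0$. Since $z\ge0$, properties 1, 2 and 4 give
$$\nabla\psi(x)^{\mathsf T}\Delta\ge\tfrac12\gamma\zeta\|z\|_1^2+\Omega(\|e\|^2)-2b\|z\|_1,$$
and likewise for $x'$. Therefore $z,z',\Delta,\Delta'=\tilde O(b/\zeta)$ and $e,e'=\tilde O(b/\sqrt\zeta)$.

By property 5, all coordinates in $Y_1$ remain fractional, and all terminals are below $1$.

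*Decoding.* On $Y_1$ we have $(Q_{YY}e)_v=(Q\Delta)_v=\delta$. In particular, $\delta=\tilde O(b/\sqrt\zeta)$. Properties 2–5 now yield
$$\begin{aligned}\nabla_T\psi(x)-\delta\mathbf 1&=\nabla_T\psi(x^0)+Sz-E^{\mathsf T}Q_{YY}e-\delta\mathbf 1\\&=\gamma\zeta Mz-(b+\delta\sigma)\mathbf 1+\tilde O(b\sqrt\zeta).\end{aligned}\tag{9}$$
This vector is nonnegative and vanishes on the support of $z$. The same statement holds for $z'$, with $-\delta$ in place of $\delta$.

One of $b\pm\delta\sigma$ is at least $b$; by symmetry, suppose it is the first. Nonnegativity in (9) gives $\gamma\zeta\|z\|_1\ge b/4$. Dividing (9) by this number shows that $\bar z=z/\|z\|_1$ solves the given problem with error $\tilde O(\sqrt\zeta)\le\epsilon$. The reduction tests both copies and returns one that works. ∎

### E.2 Proof of Theorem 3.3(b)

Use the instance above with $M=\begin{pmatrix}1&2\\2&1\end{pmatrix}$. The involution of property 6, applied in each copy of $H$, extends to the pins. Minimize $h$ over the invariant feasible points. The minimizer has an invariant gradient, so it is stationary for (1).

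By Appendix E.1, one copy has $z\ne0$. In that copy, both terminals and all of $Y_1$ are fractional.

Let $w=(1,-1)^{\mathsf T}$. Obtain $d$ from $(w,Ew)$ by setting the coordinates outside $T\cup Y_1$ to zero. The vector $d$ is antisymmetric, so its sum is zero. It is supported on fractional coordinates, so it is a feasible direction of zero slope. By properties 2 and 5,
$$d^{\mathsf T}Qd=w^{\mathsf T}Sw+\tilde O(\zeta^2)=-2\gamma\zeta+\tilde O(\zeta^2)<0.$$
The point is therefore a strict saddle.

Every escape direction vanishes on the pins, because $\mu>\kappa+1$. On each copy of $H$, every vector $d$ satisfies
$$d^{\mathsf T}Qd\ge d_T^{\mathsf T}Sd_T\ge-\tilde O(\zeta)\|d\|^2.$$
Since $n=m^{O(1)}$, every escape direction has curvature at most $\tilde O(2^{-m})=2^{-n^{\Omega(1)}}$. ∎
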